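\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\Lgrid}{\calL_{\mathrm{grid}}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Log}{\mathsf{L}}
\newcommand{\Can}{\mathsf{Can}}
\newcommand{\SFP}{\mathsf{SFP}}
\newcommand{\hd}{\mathrm{hd}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\twin}{\mathrm{twin}}
\newcommand{\ov}{\overline}

\title{A Converse of the Fixed-point Theorem for\\ Horn Formula Equations in Finite-variable Logics}
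\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fixed-point theorem of Hetzl and Kloibhofer gives every valid Horn formula equation a canonical solution in least fixed-point logic. We ask whether a weaker logic suffices if other solutions may be chosen. For finite-variable logics with basic closure properties, notably closure under first-order interpretations, we prove that the canonical solutions are unavoidable. We construct one valid equation, with five clauses and two unary predicate variables, such that every logic of this kind which solves it expresses the canonical solutions of all Horn formula equations. If closure under negation and substitution is also required, the least such logic is stratified fixed-point logic. We show in addition that this equation has no solution in transitive closure logic, even on finite structures.
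\end{abstract}

\section{Introduction}

Many problems in program verification ask for formulas which, when inserted for the unknown predicates, satisfy a given set of constrained Horn clauses~\cite{BGMR}. Hetzl and Kloibhofer~\cite{HK21,HK25} study such clause sets as Horn formula equations. They show that an equation can be valid, i.e., satisfied by suitable relations in every structure, and still have no first-order solution. Their fixed-point theorem repairs this by passing to FO[LFP], first-order logic with least fixed points. There every valid Horn formula equation has a canonical solution, namely its least one. Earlier, Blass and Gurevich~\cite{BG87} had used existential fixed-point logic in a similar way as an assertion language for Hoare logic.

It is not clear that this much expressive power is needed. An equation usually has many solutions, and the least one is often far from the simplest. Over a fixed structure the difference is well documented. Bergstra and Tucker~\cite{BT82} show that Hoare logic can be complete for a structure in which strongest postconditions are not definable. Over $\Nat$, computable assertions do not suffice~\cite{ABM79}. But if the constraints are decidable and the terms computable, then the solutions form a $\Pi^0_1$ class. By the low basis theorem~\cite{JS72} there is then a low solution whenever there is any, even if the least one encodes the halting problem. One might therefore hope for a logic which provides some solution for every valid equation without expressing all the least ones.

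In this paper we rule this out for finite-variable logics which contain first-order logic and are closed under $\land$, $\lor$, $\exists$ and first-order interpretations. This covers every fragment of FO[LFP], and indeed of the infinitary counting logic $C^\omega_{\infty\omega}$, with these closure properties. We construct a single valid Horn formula equation $\Gamma$ such that a logic of this kind solves $\Gamma$ if and only if it expresses the canonical solutions of all Horn formula equations. The canonical solutions themselves form such a logic, so they are exactly what is needed. As a corollary, stratified fixed-point logic is the least choice which is also closed under negation and substitution. We further show that solving $\Gamma$ by first-order formulas on all structures of size at most $n$ takes quantifier rank $\Omega(n^{1/8})$. Without the finite-variable assumption we obtain a weaker result: every logic with the above closure properties and negation which solves all valid linear Horn formula equations defines undirected reachability.

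The main obstacle is validity. The equation has to be consistent in every structure, and the reason for this must not supply a simple solution. In $\Gamma$ two recursions run in the two directions of a grid, and an interchange law forces them to agree wherever they meet. We then translate an arbitrary set of Horn clauses into such a grid. Each atom gives rise to two elements. Every solution separates them if the atom is derivable, and no formula with $k$ variables separates them otherwise. The translation depends on $k$, but $\Gamma$ does not.

Section~\ref{sec.prelim} fixes the class of logics. In Section~\ref{sec.grid} we define $\Gamma$ and prove it valid. The converse of the fixed-point theorem is proved in Section~\ref{sec.converse} and applied in Section~\ref{sec.app}. Section~\ref{sec.arbitrary} treats logics with no bound on the number of variables.

\section{Formula equations and finite-variable logics}\label{sec.prelim}

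Languages are finite and equality is always available. Structures are non-empty and may be infinite. A \emph{Horn formula equation} in a language $\calL$ is a sentence $\exists X_1\cdots\exists X_n\,\psi$ where $\psi$ is the universal closure of a finite conjunction of clauses
\[
\varphi\land X_{i_1}(\ov{t_1})\land\cdots\land X_{i_\ell}(\ov{t_\ell})\to X_{i_0}(\ov s)
\qquad\text{or}\qquad
\varphi\land X_{i_1}(\ov{t_1})\land\cdots\land X_{i_\ell}(\ov{t_\ell})\to\bot .
\]
Here $\ell\ge 0$, the arguments are tuples of $\calL$-terms, and the \emph{constraint} $\varphi$ is a first-order $\calL$-formula. Clauses of the second form are \emph{end clauses}. The equation is \emph{linear} if $\ell\le1$ in all clauses, and \emph{valid} if it is true in all $\calL$-structures. \emph{Dual} Horn formula equations arise from Horn formula equations by replacing every $X_i$ with $\neg X_i$.

Let $\ov\chi$ be a tuple of $\calL$-formulas, of any logic, whose free variables correspond to the arguments of $\ov X$. We call $\ov\chi$ a \emph{solution} if $\models\psi[\ov X\backslash\ov\chi]$ and a \emph{witness} if $\models\exists\ov X\,\psi\leftrightarrow\psi[\ov X\backslash\ov\chi]$. In every structure there is a least tuple of relations which satisfies all clauses other than the end clauses. It is defined by FO[LFP]-formulas $\mu_1,\ldots,\mu_n$, which we call the \emph{canonical formulas} of the equation. The fixed-point theorem~\cite[Lemma~6 and Theorem~7]{HK21} states that $\ov\mu$ is always a witness, and that it is the least solution if the equation is valid.

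\begin{example}
Let $\kappa$ say that the set $P$ contains the set $S$ and is closed under the edge relation $E$. The clauses
\[
S(u)\to X(u),\qquad E(u,v)\land X(u)\to X(v),\qquad \kappa\land\neg P(u)\land X(u)\to\bot
\]
form a valid equation. Its canonical formula expresses reachability from $S$ and is not first-order. However, $\kappa\to P(u)$ is also a solution. The assumption which makes the equation valid has given away a first-order solution.
\end{example}

In order to compare logics we treat formulas semantically: an $\calL$-formula is an isomorphism-invariant assignment of a relation of fixed arity to every $\calL$-structure. In particular, equivalent formulas are identified.

Let $\calL'$ be a relational language. An \emph{interpretation} $I$ of $\calL'$ in $\calL$ with parameters $\ov c$ consists of first-order $\calL$-formulas $\delta(\ov u,\ov c)$ and $\rho_R(\ov{u_1},\ldots,\ov{u_r},\ov c)$ for each $r$-ary $R\in\calL'$, where $\ov u$ and the $\ov{u_i}$ have a common length $d$. Given $\calM$ and values for $\ov c$, the structure $I(\calM,\ov c)$ has the $d$-tuples satisfying $\delta$ as its domain and the relations defined on it by the $\rho_R$. For an $\calL'$-formula $\chi(u_1,\ldots,u_r)$, the $\calL$-formula $\chi^I(\ov{u_1},\ldots,\ov{u_r},\ov c)$ says that this domain is non-empty and contains the $\ov{u_i}$, and that $I(\calM,\ov c)\models\chi(\ov{u_1},\ldots,\ov{u_r})$.

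\begin{definition}\label{def.logic}
A \emph{logic} is a class of formulas which contains all first-order formulas and is closed under $\land$, $\lor$, $\exists$, substitution of variables for variables, and $\chi\mapsto\chi^I$ for all interpretations $I$. It is \emph{regular} if it is also closed under negation and under substitution of its own formulas for relation symbols.
\end{definition}

The next definition describes winning strategies in the bijective pebble game of Hella~\cite{Hella96}. Throughout the paper $t$ ranges over $\Nat\cup\{\infty\}$, and $\infty+1=\infty$.

\begin{definition}\label{def.fv}
Let $\calM$ be a relational structure and $k\ge1$. A \emph{$k$-system} is a family of sets $J_t$ of partial isomorphisms from $\calM$ to $\calM$ with domains of size at most $k$ such that
\begin{enumerate}
\item every $J_t$ is closed under restrictions, and
\item for every $p\in J_{t+1}$ with $|p|<k$ there is a permutation $\pi$ of the domain of $\calM$ such that $p\cup\{(b,\pi(b))\}\in J_t$ for all $b$.
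\end{enumerate}
We write $a\equiv^k_t b$ if $\{(a,b)\}\in J_t$ for some $k$-system. A formula $\chi(u)$ is \emph{$k$-invariant} if, in every structure, $a\equiv^k_\infty b$ implies $\chi(a)\leftrightarrow\chi(b)$. A logic is a \emph{finite-variable logic} if each of its formulas $\chi(u)$ in a relational language is $k$-invariant for some $k$.
\end{definition}

The usual induction on formulas shows that the maps in $J_t$ preserve all first-order formulas with $k$ variables and quantifier rank at most $t$, even with counting quantifiers. Likewise, the maps in $J_\infty$ preserve all formulas of $C^k_{\infty\omega}$, the $k$-variable logic with counting quantifiers and infinite conjunctions and disjunctions. On a given structure, an FO[LFP]-formula can be unfolded into its stages, which yields an infinitary formula whose number of variables does not depend on the structure, see~\cite{Barwise77,DG02}. So every logic contained in FO[LFP] or in $C^\omega_{\infty\omega}=\bigcup_k C^k_{\infty\omega}$ is a finite-variable logic. On finite structures this includes partial fixed-point logic and fixed-point logic with counting~\cite{Otto97}.

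\begin{lemma}\label{lem.can}
The class $\Can$ of all canonical formulas of Horn formula equations is a finite-variable logic.
\end{lemma}
\begin{proof}
A first-order formula $\varphi(\ov y)$ is canonical for the clause $\varphi\to X(\ov y)$. For $\land$, $\lor$, $\exists$ and substitution of variables, take the union of the clause sets involved, with disjoint predicate variables, and add one or two clauses for a new predicate variable. For an interpretation $I$, replace every individual variable by a $d$-tuple and every constraint $\varphi$ by the first-order formula $\varphi^I$, require $\delta$ of all tuples in the clause, and append $\ov c$ to the arguments of all predicate variables. Finally, $\Can$ is contained in FO[LFP].
\end{proof}

We will show that $\Can$ is the least finite-variable logic which solves all valid Horn formula equations. Results of a similar form are known for Craig interpolation. For example, ten Cate and Comer~\cite{tCC} prove that, under suitable closure conditions, first-order logic is the least extension of its two-variable fragment with the interpolation property.

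\section{The grid equation}\label{sec.grid}

The language $\Lgrid$ consists of binary symbols $\sim_c$ and $\sim_r$, unary symbols $H_0$ and $V_0$, and ternary symbols $H_2$ and $V_2$. We think of $H_m$ and $V_m$ as describing horizontal and vertical operations with $m$ arguments.

\begin{definition}\label{def.grid}
An $\Lgrid$-structure is a \emph{grid} if it satisfies the following three conditions.
\begin{enumerate}
\item[(G1)] $\sim_c$ and $\sim_r$ are equivalence relations. Their classes are called \emph{columns} and \emph{rows}, respectively. Every triple in $H_2$ lies within one row and every triple in $V_2$ lies within one column.
\end{enumerate}
The \emph{cell} $[x,y]$ is the intersection of the column $x$ and the row $y$. Let $m,n\in\{0,2\}$. A \emph{horizontal step} is a tuple $\alpha=(x_1,\ldots,x_m,x)$ of columns such that $H_m$ meets $x_1\times\cdots\times x_m\times x$. A \emph{vertical step} is a tuple $\beta=(y_1,\ldots,y_n,y)$ of rows such that $V_n$ meets $y_1\times\cdots\times y_n\times y$.
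\begin{enumerate}
\item[(G2)] For every such $\alpha$ and every row $y'$, the restriction of $H_m$ to $[x_1,y']\times\cdots\times[x_m,y']\times[x,y']$ is the graph of a function
\[
\alpha_{y'}\colon [x_1,y']\times\cdots\times[x_m,y']\to[x,y'].
\]
In the same way, for every such $\beta$ and every column $x'$, the relation $V_n$ induces a function $\beta_{x'}\colon[x',y_1]\times\cdots\times[x',y_n]\to[x',y]$. A function without arguments is an element.
\item[(G3)] For all such $\alpha$ and $\beta$ and all $a_{ij}\in[x_i,y_j]$, where $1\le i\le m$ and $1\le j\le n$,
\[
\beta_x\Big(\big(\alpha_{y_j}(a_{1j},\ldots,a_{mj})\big)_{j=1}^n\Big)
=\alpha_y\Big(\big(\beta_{x_i}(a_{i1},\ldots,a_{in})\big)_{i=1}^m\Big).
\]
\end{enumerate}
\end{definition}

Condition (G3) is a many-sorted form of the interchange law of Eckmann and Hilton~\cite{EH62}. It includes the cases $m=0$ and $n=0$. For $m=n=0$ it says that the elements $\beta_x$ and $\alpha_y$ of $[x,y]$ are equal. Quantifiers over rows and columns can be replaced by quantifiers over their elements. Hence there is a first-order sentence $\theta$ whose models are the grids. We write $\twin(u,v)$ for $u\sim_c v\land u\sim_r v\land u\ne v$.

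\begin{definition}
The \emph{grid equation} $\Gamma$ is the Horn formula equation with unary predicate variables $X,Y$ and the clauses
\begin{align*}
H_0(u)&\to X(u), & H_2(u,v,w)\land X(u)\land X(v)&\to X(w),\\
V_0(u)&\to Y(u), & V_2(u,v,w)\land Y(u)\land Y(v)&\to Y(w),\\
&& \theta\land\twin(u,v)\land X(u)\land Y(v)&\to\bot.
\end{align*}
\end{definition}

\begin{lemma}\label{lem.valid}
$\Gamma$ is valid.
\end{lemma}
\begin{proof}
In a given structure let $X$ and $Y$ be the least sets satisfying the first four clauses. We have to verify the end clause, so we may assume that the structure is a grid. A \emph{section} of a column $x$ is a map $\sigma$ which assigns to every row $y$ an element $\sigma(y)\in[x,y]$ and satisfies
\[
\sigma(y)=\beta_x(\sigma(y_1),\ldots,\sigma(y_n))\quad\text{for every vertical step }\beta=(y_1,\ldots,y_n,y).
\]

We first show by induction on the generation of $X$ that every $a\in X$ is a value of some section of its column. Let $H_m(a_1,\ldots,a_m,a)$, where $m\in\{0,2\}$ and each $a_i$ is a value of a section $\sigma_i$ of its column $x_i$. If $x$ is the column of $a$, then $\alpha=(x_1,\ldots,x_m,x)$ is a horizontal step. Define $\sigma(y)=\alpha_y(\sigma_1(y),\ldots,\sigma_m(y))$ for all rows $y$. For a vertical step $\beta=(y_1,\ldots,y_n,y)$, condition (G3) with $a_{ij}=\sigma_i(y_j)$ gives
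\[
\beta_x(\sigma(y_1),\ldots,\sigma(y_n))
=\alpha_y\Big(\big(\beta_{x_i}(\sigma_i(y_1),\ldots,\sigma_i(y_n))\big)_{i=1}^m\Big)
=\alpha_y(\sigma_1(y),\ldots,\sigma_m(y))=\sigma(y).
\]
So $\sigma$ is a section. By (G1) the $a_i$ lie in the row $y'$ of $a$. Thus $a_i=\sigma_i(y')$, and $a=\sigma(y')$ by (G2).

Next we show by induction on the generation of $Y$ that every $b\in Y$ is a value of every section $\sigma$ of its column $x$. Let $V_n(b_1,\ldots,b_n,b)$, where the claim holds for the $b_j$. By (G1) they lie in the column $x$. The rows of $b_1,\ldots,b_n,b$ form a vertical step $\beta=(y_1,\ldots,y_n,y)$, and
\[
b=\beta_x(b_1,\ldots,b_n)=\beta_x(\sigma(y_1),\ldots,\sigma(y_n))=\sigma(y).
\]

If $a\in X$ and $b\in Y$ lie in the same cell, they are therefore values of one section at the same row. Hence $a=b$.
\end{proof}

We now describe the grids on which solutions of $\Gamma$ will be evaluated. A \emph{path system} $P=(N,S,T)$ consists of a non-empty set $N$ of nodes, a set $S\subseteq N$ and a set $T\subseteq N^3$. The \emph{accessible} nodes form the least superset of $S$ which contains $x$ whenever it contains $x_1$ and $x_2$ and $(x_1,x_2,x)\in T$. The \emph{parity equations} of $P$ are the following conditions on a map $f$ from nodes to the field $\F_2$:
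\[
f(x)=0\quad\text{for }x\in S,\qquad\qquad f(x_1)+f(x_2)=f(x)\quad\text{for }(x_1,x_2,x)\in T.
\]

\begin{definition}
The \emph{square} of $P$ is the $\Lgrid$-structure with domain $N\times N\times\F_2$ in which $\sim_c$ is equality of first coordinates, $\sim_r$ is equality of second coordinates, and
\begin{align*}
H_0&=S\times N\times\{0\}, & H_2&=\{((x_1,y,a),(x_2,y,b),(x,y,a+b))\mid (x_1,x_2,x)\in T\},\\
V_0&=N\times S\times\{0\}, & V_2&=\{((x,y_1,a),(x,y_2,b),(x,y,a+b))\mid (y_1,y_2,y)\in T\}.
\end{align*}
For a node $x$ we write $x^0=(x,x,0)$ and $x^1=(x,x,1)$.
\end{definition}

\begin{lemma}\label{lem.square}
The square of a path system is a grid. If the sets $X$ and $Y$ satisfy the clauses of $\Gamma$ in it, then for every node $x$:
\begin{enumerate}
\item if $x$ is accessible, then $x^0\in X\cap Y$, and
\item if $x^0\in Y$, then $x^1\notin X$.
\end{enumerate}
\end{lemma}
\begin{proof}
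Condition (G1) is clear. The steps in either direction correspond to the elements of $S$ and $T$, and the functions in (G2) add the third coordinates of their arguments. Both sides of (G3) are the element of $[x,y]$ whose third coordinate is the sum of those of all $a_{ij}$. Induction on accessibility shows that $(x,y,0)\in X$ and $(y,x,0)\in Y$ for all accessible $x$ and all $y$. This gives the first claim. The second is an instance of the end clause.
\end{proof}

\section{The converse theorem}\label{sec.converse}

By Lemma~\ref{lem.square}, every solution of $\Gamma$ separates $x^0$ from $x^1$ if $x$ is accessible. It may also do so for other nodes, since a parity equation can be used in any direction whereas a Horn clause cannot. We will prevent this by giving each rule so many premises that $k$ variables do not suffice to use it backwards.

A \emph{rule system} $\calR$ consists of a non-empty set $A$ of atoms and a set of rules. Each rule $r$ has a head $\hd(r)\in A$ and a finite, possibly empty, list of premises $p_1(r),\ldots,p_{\ell(r)}(r)\in A$. Its \emph{stages} are
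\[
A_0=\emptyset,\qquad A_{t+1}=\{\hd(r)\mid\text{all premises of $r$ lie in }A_t\},\qquad A_\infty=\bigcup_{t\in\Nat}A_t.
\]
They form an increasing chain. As the lists of premises are finite, the middle equation also holds for $t=\infty$.

\begin{definition}\label{def.spread}
A rule system is \emph{$k$-spread} if every rule $r$ has pairwise distinct premises and satisfies the following for all $t$. If some premise of $r$ lies outside $A_t$, then there is a set $Q$ of $2k$ premises of $r$, all outside $A_t$, such that no other rule has two elements of $Q$ among its premises.
\end{definition}

Every rule system $\calR$ can be made $k$-spread without making any choices. Let $D$ consist of an element $*$ and of all triples $(r,i,j)$ where $r$ is a rule, $1\le i\le\ell(r)$ and $1\le j\le 2k$. The rule system $\calR^{(k)}$ has the set of atoms $A\times D^{2k}$. For every rule $r$ of $\calR$ and every $z\in D^{2k}$ it has a rule $(r,z)$ with head $(\hd(r),z)$ and premises
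\[
q_{ij}(r,z)=\Big(p_i(r),\ \big((r,i,j),z_1,\ldots,z_{j-1},z_{j+1},\ldots,z_{2k}\big)\Big),
\qquad 1\le i\le\ell(r),\ 1\le j\le 2k,
\]
listed in the lexicographic order of $(i,j)$.

\begin{lemma}\label{lem.spread}
$\calR^{(k)}$ has the stages $A_t\times D^{2k}$ and is $k$-spread.
\end{lemma}
\begin{proof}
All premises of $(r,z)$ lie in $A_t\times D^{2k}$ iff all premises of $r$ lie in $A_t$. The first claim follows by induction.

The atom $q_{ij}(r,z)$ determines $(r,i,j)$, so the premises of $(r,z)$ are pairwise distinct. Suppose that one of them lies outside $A_t\times D^{2k}$. Then $p_i(r)\notin A_t$ for some $i$, and we let $Q=\{q_{ij}(r,z)\mid 1\le j\le 2k\}$. If $q_{ij}(r,z)$ is a premise of $(r',z')$, then $r'=r$ and $z'$ agrees with $z$ outside position $j$. If this happens for two values of $j$, then $z'=z$.
\end{proof}

Next we turn a rule system $\calR$ into a path system $P(\calR)$. Its nodes are the atoms together with new \emph{auxiliary nodes} $s_{r,0},\ldots,s_{r,\ell(r)}$ for every rule $r$. The rule $r$ contributes the node $s_{r,0}$ to $S$ and the triples
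\[
(s_{r,i-1},\,p_i(r),\,s_{r,i})\quad\text{for }1\le i\le\ell(r)
\qquad\text{and}\qquad
(s_{r,\ell(r)},\,s_{r,0},\,\hd(r))
\]
to $T$. Every atom in $A_\infty$ is then accessible. The \emph{block} $B_r$ consists of the head, the premises and the auxiliary nodes of $r$. The parity equations contributed by $r$ say that the auxiliary nodes carry the partial sums of the premises and that the head carries their total. Hence a map $f$ on the atoms of $B_r$ extends to a solution of these equations iff
\begin{equation}\label{eq.sum}
f(\hd(r))=f(p_1(r))+\cdots+f(p_{\ell(r)}(r)).
\end{equation}

\begin{lemma}\label{lem.oneway}
Let $\calR$ be $k$-spread and let $a$ be an atom outside $A_t$. Then $a^0\equiv^k_t a^1$ in the square of $P(\calR)$.
\end{lemma}
\begin{proof}
We construct one $k$-system which works for all $a$ and $t$. A set $U$ of nodes \emph{touches} a rule if it contains one of its auxiliary nodes. Let $\cl(U)$ be the union of $U$ and the blocks of all rules touched by $U$. A map $f\colon\cl(U)\to\F_2$ is \emph{$t$-good for $U$} if it vanishes on $A_t\cap\cl(U)$ and satisfies the parity equations of all rules touched by $U$. We claim:
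\begin{enumerate}
\item[(a)] If $f$ is $t$-good for $U$ and $U'\subseteq U$, then the restriction of $f$ to $\cl(U')$ is $t$-good for $U'$.
\item[(b)] If $f$ is $t$-good for $U$, then it satisfies every parity equation whose nodes all lie in $U$.
\item[(c)] If $f$ is $(t+1)$-good for $U$ and $|U|<k$, then for every node $x$ it has an extension which is $t$-good for $U\cup\{x\}$.
\end{enumerate}
Claim (a) is immediate. Claim (b) holds because every parity equation of a rule contains an auxiliary node of that rule.

For (c), note that $f$ is $t$-good for $U$. If $x$ is an atom, or an auxiliary node of a rule touched by $U$, then no new rule is touched and we put $f(x)=0$ if $f(x)$ is still undefined. Otherwise $x$ is an auxiliary node of a rule $r$ not touched by $U$. Then $\cl(U)$ contains no auxiliary node of $r$. It therefore suffices to extend $f$ to the atoms of $B_r$, with value $0$ on $A_t$, in such a way that \eqref{eq.sum} holds.

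If all premises of $r$ lie in $A_t$, then all atoms of $B_r$ lie in $A_{t+1}$. So $f$ is $0$ on them wherever it is defined, and we extend it by $0$. Otherwise take $Q$ as in Definition~\ref{def.spread}. Each element of $U$ contributes at most two elements of $Q$ to $\cl(U)$: an atom contributes at most itself, and an auxiliary node of a rule $r'\ne r$ contributes at most one premise of $r'$ and the head of $r'$. Thus at least $2k-2(k-1)=2$ elements of $Q$ lie outside $\cl(U)$. One of them, say $q$, differs from $\hd(r)$. It lies outside $A_t$ and occurs exactly once in \eqref{eq.sum}. We give the value $0$ to all other new atoms and choose $f(q)$ so that \eqref{eq.sum} holds. This proves (c).

Let $J_t$ consist of all maps $p$ of the following form. The domain of $p$ is a set of at most $k$ elements of the square, with set of first coordinates $U$ and set of second coordinates $W$, and
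\begin{equation}\label{eq.shift}
p(x,y,c)=(x,\,y,\,c+f(x)g(y)),
\end{equation}
where $f$ is $t$-good for $U$ and $g$ is $t$-good for $W$. By (a), $J_t$ is closed under restrictions.

Such a map $p$ shifts each cell by a constant. So it is injective and preserves $\sim_c$ and $\sim_r$ in both directions. It does the same for $H_0$, since $f(x)=0$ for $x\in S\cap U$ by (b). Now consider three elements of the domain of $p$. Unless they lie in one row $y$ and their first coordinates form a triple $(x_1,x_2,x)\in T$, neither they nor their images are related by $H_2$. In the remaining case (b) gives
\[
f(x_1)g(y)+f(x_2)g(y)=f(x)g(y),
\]
so they are related by $H_2$ iff their images are. The argument for $V_0$ and $V_2$ is symmetric. Hence $p$ is a partial isomorphism.

Let $p\in J_{t+1}$ be given by $f$ and $g$, and let $|p|<k$. For all nodes $x$ and $y$ use (c) to choose extensions $f_x$ of $f$ and $g_y$ of $g$ which are $t$-good for $U\cup\{x\}$ and $W\cup\{y\}$, respectively. Then
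\[
\pi(x,y,c)=(x,\,y,\,c+f_x(x)g_y(y))
\]
is a permutation of the square. For $b=(x,y,c)$ the maps $f_x$ and $g_y$ show that $p\cup\{(b,\pi(b))\}\in J_t$. So the sets $J_t$ form a $k$-system.

Finally, if the atom $a$ lies outside $A_t$, then $a\mapsto1$ is $t$-good for $\{a\}$. Taking this map for both $f$ and $g$ gives $\{(a^0,a^1)\}\in J_t$.
\end{proof}

We can now recover any canonical formula from any $k$-invariant solution of $\Gamma$.

\begin{lemma}\label{lem.reduction}
Let $\mu_j(\ov x)$ be a canonical formula of a Horn formula equation $\exists X_1\cdots\exists X_n\,\psi$ in $\calL$, and let $k\ge1$. There are an interpretation $I$ of $\Lgrid$ in $\calL$ with parameters $c_0,c_1$ and a tuple $\ov w$ of variables among $\ov x,c_0,c_1$ such that
\[
\models\ c_0\ne c_1\to\big(\mu_j(\ov x)\leftrightarrow(\chi\land\eta)^I(\ov w,c_0,c_1)\big)
\]
for every solution $(\chi(u),\eta(u))$ of $\Gamma$ in which $\chi$ is $k$-invariant.
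\end{lemma}
\begin{proof}
An $\calL$-structure $\calM$ determines a rule system $\calR$. Its atoms are the pairs $(i,\ov a)$ where $\ov a$ is a tuple over $\calM$ of the arity of $X_i$. Its rules are the pairs $(C,\ov b)$ where $C$ is a clause of $\psi$ other than an end clause and $\ov b$ is an assignment to the variables of $C$ which satisfies its constraint. Head and premises are obtained by evaluating the terms of $C$ at $\ov b$. Then $\calM\models\mu_j(\ov a)$ iff $(j,\ov a)\in A_\infty$. Let $\calG$ be the square of $P(\calR^{(k)})$.

We show that $\calG$ is interpretable in $\calM$, uniformly in $\calM$. Each atom of $\calR$, each rule of $\calR$ and each element of $D$ is given by a label from a finite set independent of $\calM$, together with a tuple over $\calM$. The label determines the length of the tuple and a conjunction of constraints which the tuple has to satisfy. Descriptions of this kind are preserved by finite products and disjoint unions, and the number of premises of a rule depends only on its label. So the nodes of $P(\calR^{(k)})$ and the elements of $\calG$ have such descriptions too.

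Given $c_0\ne c_1$, write the label as a word of fixed length in $c_0$ and $c_1$, append the tuple, and pad with $c_0$ to a common length $d$. This coding is injective and its image is first-order definable. Heads and premises in $\calR^{(k)}$ are computed by copying entries and evaluating terms of $\psi$. For fixed labels, each relation of $\calG$ is therefore either empty or defined by a conjunction of equations between terms. This yields $I$ with $I(\calM,c_0,c_1)\cong\calG$ whenever $c_0\ne c_1$.

For a tuple $\ov a$ let $e$ be the atom $((j,\ov a),(*,\ldots,*))$ of $\calR^{(k)}$. The code of $e^0$ consists of $c_0$, $c_1$ and entries of $\ov a$ in fixed positions, which defines $\ov w$. If $\calM\models\mu_j(\ov a)$, then $e$ is accessible by Lemma~\ref{lem.spread}, and $\chi\land\eta$ holds at $e^0$ by Lemma~\ref{lem.square}. Conversely, let $\chi\land\eta$ hold at $e^0$. By Lemma~\ref{lem.square}, $\chi$ fails at $e^1$. As $\chi$ is $k$-invariant, $e^0\not\equiv^k_\infty e^1$. Lemmas~\ref{lem.spread} and~\ref{lem.oneway} give $e\in A_\infty\times D^{2k}$, that is, $\calM\models\mu_j(\ov a)$.
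\end{proof}

\begin{theorem}[Converse of the fixed-point theorem]\label{thm.main}
For a finite-variable logic $\Log$, in the sense of Definitions~\ref{def.logic} and~\ref{def.fv}, the following are equivalent:
\begin{enumerate}
\item $\Gamma$ has a solution in $\Log$.
\item Every valid Horn formula equation has a solution in $\Log$.
\item Every Horn formula equation has a witness in $\Log$.
\item $\Can\subseteq\Log$.
\end{enumerate}
In particular, $\Can$ is the least finite-variable logic with these properties. The same holds if all notions are restricted to finite structures.
\end{theorem}
\begin{proof}
The implication from 4 to 3 is the fixed-point theorem. The one from 3 to 2 is trivial, and the one from 2 to 1 is Lemma~\ref{lem.valid}.

Assume 1. Let $(\chi,\eta)$ be a solution of $\Gamma$ in $\Log$ and choose $k$ such that $\chi$ is $k$-invariant. Let $\mu_j$ be a canonical formula of an equation with $n$ predicate variables, and let $\mu_j^n$ be the first-order formula defining its $n$-th stage. Then $\mu_j^n$ implies $\mu_j$. In a one-element structure there are only $n$ atoms, so the two are equivalent there. By Lemma~\ref{lem.reduction}, $\mu_j(\ov x)$ is equivalent to
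\[
\mu_j^n(\ov x)\ \lor\ \exists c_0\exists c_1\,\big(c_0\ne c_1\land(\chi\land\eta)^I(\ov w,c_0,c_1)\big),
\]
which belongs to $\Log$. This proves 4, and Lemma~\ref{lem.can} shows that $\Can$ is least. The proof also works over finite structures because $\calG$ is finite if $\calM$ is.
\end{proof}

Replacing each $X_i$ by $\neg X_i$ preserves validity and negates solutions. We thus obtain a converse of the dual Horn fixed-point theorem~\cite[Theorem~10]{HK21} as well.

\begin{corollary}
A finite-variable logic which is closed under negation solves all valid dual Horn formula equations iff it contains $\Can$.
\end{corollary}

Some invariance assumption is essential in Lemma~\ref{lem.reduction}, whichever valid equation takes the place of $\Gamma$. Suppose that one first-order formula recovered $\mu_j$ from every tuple of relations satisfying the clauses in $I(\calM,c_0,c_1)$. Such a tuple always exists, so $\mu_j$ would have both an existential and a universal second-order definition. By Craig's interpolation theorem it would be first-order, which is false already for reachability.

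\section{Applications to fragments of fixed-point logic}\label{sec.app}

Hetzl and Kloibhofer observe that FO[LFP] is closed under solving Horn formula equations, in the sense that the constraints may themselves be FO[LFP]-formulas~\cite[Section~6]{HK21}. We can determine the least regular finite-variable logic with this property. Let $\SFP$ be the least class which contains the first-order formulas, is closed under first-order connectives and quantifiers, and contains the canonical formulas of all Horn formula equations with constraints in $\SFP$. This is stratified fixed-point logic. In relational languages it has the expressive power of stratified Datalog, which is strictly smaller than that of FO[LFP], even on finite structures~\cite{Dahlhaus87,Kolaitis91}.

\begin{corollary}\label{cor.sfp}
Let $\Log$ be a regular finite-variable logic. Then $\Log$ solves $\Gamma$ iff it solves all valid Horn formula equations with constraints in $\Log$ iff $\SFP\subseteq\Log$. Moreover, $\SFP$ is itself a regular finite-variable logic.
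\end{corollary}
\begin{proof}
Suppose that $\Log$ solves $\Gamma$. Given an equation with constraints in $\Log$, replace each constraint by an atom with a new relation symbol. The canonical formulas of the resulting equation lie in $\Log$ by Theorem~\ref{thm.main}. Substituting the constraints back gives the canonical formulas of the original equation, so these lie in $\Log$ too. This yields the second condition and, by induction on the definition of $\SFP$, the third. Each of the two implies that $\Log$ solves $\Gamma$. Closure of $\SFP$ under substitution and interpretations follows by induction on its definition, using the translation from Lemma~\ref{lem.can}. Finally, $\SFP$ is contained in FO[LFP].
\end{proof}

The connection between solving and interpolation is another theme of~\cite{HK21}. Our lower bound applies to interpolants too, although they need not be closed under the clauses. Let $\mu_X$ and $\mu_Y$ be the canonical formulas of $\Gamma$, and let $\lambda(u)$ be $\neg\exists v\,(\theta\land\twin(u,v)\land\mu_Y(v))$. Lemma~\ref{lem.valid} says that $\models\mu_X\to\lambda$.

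\begin{corollary}
Let $\Log$ be a finite-variable logic which is closed under negation. If it contains an $\Lgrid$-formula $\chi(u)$ with $\models\mu_X\to\chi$ and $\models\chi\to\lambda$, then $\Can\subseteq\Log$.
\end{corollary}
\begin{proof}
Let $\chi$ be $k$-invariant, and take $\calG$ and $e$ as in the proof of Lemma~\ref{lem.reduction}. If $\mu_j(\ov a)$ holds, then $e^0$ satisfies $\mu_X$ and $\mu_Y$, so $\chi(e^0)\land\neg\chi(e^1)$ holds. Otherwise $e^0\equiv^k_\infty e^1$, so this conjunction fails. We conclude as in the proof of Theorem~\ref{thm.main}.
\end{proof}

The finite levels of Lemma~\ref{lem.oneway} give a quantitative bound. Here the solution may depend on the size of the structure and may use any number of variables. The rule system in the proof is a simple variant of the layered parity systems of~\cite{GLN23}.

\begin{theorem}\label{thm.rank}
Let $\chi(u)$ and $\eta(u)$ be first-order $\Lgrid$-formulas, possibly with counting quantifiers, which solve $\Gamma$ in all grids with at most $n$ elements. Then $\chi$ has quantifier rank at least $\lfloor n^{1/8}/4\rfloor$.
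\end{theorem}
\begin{proof}
Let $k=\lfloor n^{1/8}/4\rfloor$. We may assume that $k\ge1$. Choose a prime $q$ with $2k\le q\le4k$. Let $\calR$ have the atoms $(i,a,b)\in\{1,\ldots,k\}\times\F_q^2$ and exactly one rule with each atom as its head. This rule has no premises if $i=1$, and the premises $(i-1,z,az+b)$ for $z\in\F_q$ if $i>1$. Then $A_t$ consists of the atoms with $i\le t$. All premises of a rule have the same first coordinate, and two distinct lines meet in at most one point. So $\calR$ is $k$-spread.

The path system $P(\calR)$ has at most $kq^2(q+2)\le96k^4$ nodes. Its square thus has at most $2\cdot96^2k^8\le(4k)^8\le n$ elements. The atom $e=(k,0,0)$ is accessible, so $\chi$ separates $e^0$ from $e^1$ by Lemma~\ref{lem.square}. On the other hand $e\notin A_{k-1}$, so $e^0\equiv^k_{k-1}e^1$ by Lemma~\ref{lem.oneway}. A formula with one free variable and quantifier rank at most $k-1$ can be written with $k$ variables. Hence $\chi$ has quantifier rank at least $k$.
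\end{proof}

\begin{corollary}
$\Gamma$ has no solution in transitive closure logic FO[TC], even on finite structures.
\end{corollary}
\begin{proof}
In a structure with at most $n$ elements, a shortest path between $d$-tuples has length at most $n^d$. By repeated halving of paths, a fixed FO[TC]-formula is equivalent on these structures to a first-order formula of quantifier rank $O(\log n)$. For large $n$ this contradicts Theorem~\ref{thm.rank}.
\end{proof}

\section{Towards arbitrary logics}\label{sec.arbitrary}

Without the finite-variable assumption we can rely only on invariance under isomorphisms. We do not know whether Theorem~\ref{thm.main} holds in this generality. The grid construction still gives a lower bound, and a linear equation suffices for it. Let $\Gamma_{\mathrm{lin}}$ have the unary predicate variables $X,Z$ and the clauses
\begin{align*}
H_0(u)&\to X(u), & H_2(u,v,w)\land H_0(v)\land X(u)&\to X(w),\\
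&& \theta\land\twin(u,v)\land X(u)&\to Z(v),\\
V_0(u)\land Z(u)&\to\bot, & V_2(u,v,w)\land V_0(v)\land Z(w)&\to Z(u).
\end{align*}
If $X$ and $Y$ satisfy the clauses of $\Gamma$, then $X$ and the complement of $Y$ satisfy those of $\Gamma_{\mathrm{lin}}$. So $\Gamma_{\mathrm{lin}}$ is a valid linear Horn formula equation.

\begin{theorem}\label{thm.linear}
Let $\Log$ be a logic in the sense of Definition~\ref{def.logic} which is closed under negation. If $\Gamma_{\mathrm{lin}}$ has a solution in $\Log$, then $\Log$ defines reachability in undirected graphs.
\end{theorem}
\begin{proof}
Given an undirected graph and a vertex $s$, consider the path system whose nodes are the vertices and a new node $o$, with $S=\{o,s\}$ and $T=\{(x,o,x')\mid x,x'\text{ adjacent}\}$. Let $X$ and $Z$ be the sets which the solution defines in its square. We claim that a vertex $x$ is reachable from $s$ iff $x^0\in X$ and $x^1\notin X$.

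Suppose that there is a path from $s$ to $x$. Following it in row $x$, starting at $(s,x,0)\in H_0$, gives $x^0\in X$. If $x^1\in X$, then $x^0\in Z$. Following the path backwards in column $x$ then gives $(x,s,0)\in Z\cap V_0$, which violates the end clause. So $x^1\notin X$.

If there is no such path, let $f$ be the characteristic function of the connected component of $x$. It satisfies all parity equations. As in the proof of Lemma~\ref{lem.oneway}, formula~\eqref{eq.shift} with $g=f$ therefore defines an automorphism of the square. It exchanges $x^0$ and $x^1$, so $x^0\in X$ iff $x^1\in X$.

The square is interpretable in the graph with parameters $s$ and $c_0\ne c_1$ by the coding of Lemma~\ref{lem.reduction}. We express the claim by means of this interpretation, quantify $c_0$ and $c_1$ existentially, and add the disjunct $x=s$ to cover graphs with one vertex. The result is a formula of $\Log$ defining reachability.
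\end{proof}

\section{Conclusion}

Among finite-variable logics with the closure properties of Definition~\ref{def.logic}, the logic FO[LFP] in the fixed-point theorem can be lowered to $\Can$ and no further. Among regular ones it can be lowered to $\SFP$ and no further. The restriction to valid equations and the freedom to choose a non-least solution gain nothing, and a single equation is enough to show this.

The proof builds on methods from finite model theory. Encoding parity equations by pairs of elements goes back to Immerman~\cite{Immerman81} and to Cai, F\"urer and Immerman~\cite{CFI92}. Grohe~\cite{Grohe99} introduced one-way gadgets for pebble games in order to prove that $k$-variable equivalence is complete for polynomial time. Berkholz and Nordstr\"om~\cite{BN16} and Grohe, Lichter and Neuen~\cite{GLN23} use parity systems to obtain pairs of structures which are distinguished with few variables but need a large quantifier rank even with many. Recently, Curticapean, Liu, Neuen and Seppelt~\cite{CLNS26} have used the pebble game to simulate unit propagation in parity systems indexed by tuples. The small intersections in Definition~\ref{def.spread} are in the spirit of Nisan--Wigderson designs~\cite{NW94}.

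Our application needs two further properties. First, the reduction has to be an interpretation in unordered and possibly infinite structures, and its positive instances have to be recognised by clauses which do not depend on $k$. This is the purpose of $P(\calR^{(k)})$. Second, these clauses have to form an equation which is valid in all structures. This is achieved by passing to the square, where the first-order interchange law guarantees consistency and the local symmetries~\eqref{eq.shift} survive.

Two questions remain open. The first is whether the finite-variable assumption can be removed from Theorem~\ref{thm.main}. The second concerns linear equations. Their canonical formulas express reachability in directed graphs, while Theorem~\ref{thm.linear} only forces reachability in undirected graphs. We do not know whether a regular finite-variable logic which solves all valid linear Horn formula equations has to contain FO[TC].

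\begin{thebibliography}{99}

\bibitem{ABM79} K.~R. Apt, J.~A. Bergstra and L.~G.~L.~T. Meertens (1979): \emph{Recursive assertions are not enough -- or are they?} Theoretical Computer Science 8, pp.~73--87.

\bibitem{Barwise77} J.~Barwise (1977): \emph{On Moschovakis closure ordinals}. Journal of Symbolic Logic 42, pp.~292--296.

\bibitem{BT82} J.~A. Bergstra and J.~V. Tucker (1982): \emph{Expressiveness and the completeness of Hoare's logic}. Journal of Computer and System Sciences 25, pp.~267--284.

\bibitem{BN16} C.~Berkholz and J.~Nordstr\"om (2016): \emph{Near-optimal lower bounds on quantifier depth and Weisfeiler--Leman refinement steps}. LICS 2016. arXiv:1608.08704.

\bibitem{BGMR} N.~Bj{\o}rner, A.~Gurfinkel, K.~McMillan and A.~Rybalchenko (2015): \emph{Horn clause solvers for program verification}. In: Fields of Logic and Computation II, LNCS 9300, pp.~24--51.

\bibitem{BG87} A.~Blass and Y.~Gurevich (1987): \emph{Existential fixed-point logic}. In: Computation Theory and Logic, LNCS 270, pp.~20--36.

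\bibitem{CFI92} J.-Y. Cai, M.~F\"urer and N.~Immerman (1992): \emph{An optimal lower bound on the number of variables for graph identification}. Combinatorica 12, pp.~389--410.

\bibitem{tCC} B.~ten Cate and J.~Comer (2023): \emph{Craig interpolation for decidable first-order fragments}. arXiv:2310.08689.

\bibitem{CLNS26} R.~Curticapean, M.~Liu, D.~Neuen and T.~Seppelt (2026): \emph{Lower bounds for the Weisfeiler--Leman algorithm via implicit parity systems}. arXiv:2612.37711.

\bibitem{Dahlhaus87} E.~Dahlhaus (1987): \emph{Skolem normal forms concerning the least fixpoint}. In: Computation Theory and Logic, LNCS 270, pp.~101--106.

\bibitem{DG02} A.~Dawar and Y.~Gurevich (2002): \emph{Fixed point logics}. Bulletin of Symbolic Logic 8, pp.~65--88.

\bibitem{EH62} B.~Eckmann and P.~J. Hilton (1962): \emph{Group-like structures in general categories I}. Mathematische Annalen 145, pp.~227--255.

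\bibitem{Grohe99} M.~Grohe (1999): \emph{Equivalence in finite-variable logics is complete for polynomial time}. Combinatorica 19, pp.~507--532.

\bibitem{GLN23} M.~Grohe, M.~Lichter and D.~Neuen (2023): \emph{The iteration number of the Weisfeiler--Leman algorithm}. LICS 2023. arXiv:2301.13317.

\bibitem{Hella96} L.~Hella (1996): \emph{Logical hierarchies in PTIME}. Information and Computation 129, pp.~1--19.

\bibitem{HK21} S.~Hetzl and J.~Kloibhofer (2021): \emph{A fixed-point theorem for Horn formula equations}. HCVS 2021, EPTCS 344, pp.~65--78. arXiv:2109.04633.

\bibitem{HK25} S.~Hetzl and J.~Kloibhofer (2025): \emph{An abstract fixed-point theorem for Horn formula equations}. ACM Transactions on Computational Logic, doi:10.1145/3779416. arXiv:2511.08162.

\bibitem{Immerman81} N.~Immerman (1981): \emph{Number of quantifiers is better than number of tape cells}. Journal of Computer and System Sciences 22, pp.~384--406.

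\bibitem{JS72} C.~G. Jockusch and R.~I. Soare (1972): \emph{$\Pi^0_1$ classes and degrees of theories}. Transactions of the American Mathematical Society 173, pp.~33--56.

\bibitem{Kolaitis91} P.~G. Kolaitis (1991): \emph{The expressive power of stratified logic programs}. Information and Computation 90, pp.~50--66.

\bibitem{NW94} N.~Nisan and A.~Wigderson (1994): \emph{Hardness vs randomness}. Journal of Computer and System Sciences 49, pp.~149--167.

\bibitem{Otto97} M.~Otto (1997): \emph{Bounded Variable Logics and Counting}. Lecture Notes in Logic 9, Springer.

\end{thebibliography}

\end{document}
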